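# When Patience Helps: Tight Efficiency Bounds for Repeated Routing at a Fixed Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geffner, Karpas and Tennenholtz showed that competing planners of autonomous vehicles can keep Pigou's network at its optimum if the discount factor may be taken arbitrarily close to 1. We study what can be achieved at a given discount factor $\delta$ in arbitrary single-commodity networks. Planners assign routes to a continuum of cars by lottery, observe past loads and a public random signal, and use no money. Suppose that $xc(x)$ is convex for each cost function $c$, and let $\rho$ be the classical Price of Anarchy bound for the class of cost functions. In the limit of small planners, some equilibrium costs at most
$$\frac{1}{\delta+(1-\delta)/\rho}$$
times the optimum. For the standard classes, this is tight on two parallel links. Thus $4/3$ becomes $4/(3+\delta)$ for affine costs, and an unbounded ratio becomes $1/\delta$. The equilibrium can be made subgame perfect in these two cases, on series-parallel networks, and whenever $\delta$ exceeds a constant that depends only on $\rho$. For costs $ax^d+b$ with a common $d\ge1$, we also give an explicit condition on market shares and patience under which finitely many planners sustain the exact optimum without collective punishments. The condition is necessary on Pigou networks with equal planners.

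## 1 Introduction

A planner that routes autonomous vehicles must sometimes send a car along a slow path, and the passenger can refuse. When the same trip is made every day, the planner has an answer: if cars stop cooperating, tomorrow's traffic will be worse. Geffner, Karpas and Tennenholtz [9] built on this idea. They asked for planner strategies that cars want to follow, that no planner wants to abandon, that converge to the optimum, and that never require a planner to hurt everyone. On Pigou's network, they showed that such strategies exist when there is enough competition.

Their guarantee concerns arbitrarily patient agents, and the required discount factor even depends on the history of play. A real population has one discount factor, which the designer does not choose. So how much of the inefficiency of selfish routing can be removed at a given discount factor $\delta$?

Consider two parallel links and one unit of traffic. The top link costs $1$. The bottom link costs $x/u$ at load $x$, where $u\le1$. Selfish routing costs $1$, and the optimum costs $1-u/4$. Suppose that planners send each car to the bottom with probability $x<u$, and return to selfish routing after any defection. An obedient car expects to save $x(1-x/u)$ every day, while a defector saves $1-x/u$ once. Obedience therefore requires $x\ge1-\delta$. If $u<1-\delta$, the scheme achieves nothing, and we will see that no other scheme does better. As $u$ approaches $1-\delta$, the ratio to the optimum approaches $4/(3+\delta)$.

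Our main result is that this kind of example is the worst case for small planners. This holds over all single-commodity networks and all standard classes of cost functions. The worst-case efficiency, meaning optimal cost divided by best equilibrium cost, is **linear in the discount factor**. It rises from the classical value $1/\rho$ to $1$.

The difficulty is that the bound must cover networks whose optimum cannot be sustained. We need a cheap flow whose shortest path is not too tempting, together with a threat that makes every path slow. We construct both through one fixed point. A refinement makes the threat credible in the cases listed in Theorem 2.

We then return to all four requirements of [9], with finitely many planners. For costs $ax^d+b$, a single inequality, independent of the topology, says how much competition and patience are enough. On the network of [9] with $n\ge2$ equal planners, the requirements can be met in our model if and only if $\delta\ge\frac{n+1}{2(n-1)}$.

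### 1.1 Related Work

The closest work is [9], from which we take the planners, the group defections and the desiderata. Folk theorems for repeated congestion and commuting games are due to Scarsini and Tomala [19] and Berliant [2]. Hoffmann et al. [12] rotate compliant vehicles among the routes of an optimal flow. Wang and Anastasopoulos [22] study competing routing platforms under one-shot obedience constraints. We are not aware of an earlier tight bound on the inefficiency of repeated routing as a function of the discount factor.

In the one-shot game, Roughgarden and Tardos [18] proved the bound $4/3$ and the comparison with twice the traffic. Roughgarden [16] showed that two links are the worst case for general cost classes. We use the parameter $\beta$ of Correa, Schulz and Stier-Moses [5, 6]. Our bounds reduce to theirs as $\delta\to0$.

Our formulas also resemble those for Stackelberg routing. A leader who dictates the routes of a fraction $\gamma$ of the traffic on parallel links can guarantee $1/\gamma$, and $4/(3+\gamma)$ for affine costs [17]. In general single-commodity networks with unrestricted costs, such a leader can guarantee no bounded ratio [3]. In contrast, our bound $1/\delta$ holds in every such network.

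Several of our tools are standard. The strategies are the reversion of Friedman [7] and the stick-and-carrot scheme of Abreu [1]. Evaluating obedience before a lottery is drawn goes back to Moulin and Vial [15]. The flows in Section 6 are the equilibria of identical atomic players [11], which also appear in work on approximate equilibria and fair routing [4, 13].

## 2 Model

### 2.1 Single-Commodity Flow Networks

A network is a finite directed graph with a source and a sink. Each edge has a continuous, non-decreasing cost function $c_e:[0,\infty)\to[0,\infty)$. A *flow* $f$ is a probability distribution on the source–sink paths, and $f_e$ is its load on edge $e$. For flows $y$ and $f$, write
$$y\cdot c(f)=\sum_e y_ec_e(f_e),\qquad C(f)=f\cdot c(f),\qquad L(f)=\min_y\,y\cdot c(f).$$
So $C(f)$ is the average travel time and $L(f)$ is the travel time of a shortest path. Their difference $R(f)=C(f)-L(f)\ge0$ is the *regret* of $f$.

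A flow with zero regret is a *Wardrop flow*. Wardrop flows exist and all have the same cost $W$ (see [18]). We fix a Wardrop flow $w$ and a flow $o$ of minimum cost $\mathrm{OPT}$.

For a class $\mathcal C$ of cost functions, let
$$\beta=\sup\left\{\frac{x\,(c(r)-c(x))}{r\,c(r)}\;:\;c\in\mathcal C,\ 0\le x\le r,\ rc(r)>0\right\}\in[0,1],$$
and let $\rho=1/(1-\beta)$. Every network with costs in $\mathcal C$ satisfies $(1-\beta)W\le\mathrm{OPT}$ [5, 6]. For polynomials of degree at most $d$ with non-negative coefficients, $\beta=d(d+1)^{-(d+1)/d}$.

We call $\mathcal C$ *semiconvex* if $xc(x)$ is convex for all $c\in\mathcal C$. We call it *standard* if, in addition, it contains the constants and is closed under $c(x)\mapsto c(rx)$ for $r>0$.

### 2.2 Routing Games with Multiple Planners

A unit mass of cars is divided among planners with shares $\alpha_1,\dots,\alpha_n>0$. Let $\alpha=\max_i\alpha_i$. Each day, the planners simultaneously give each of their cars a lottery over paths, in a measurable way. The flow produced by a set of cars is the integral of its lotteries. This is the usual idealization of independent draws in a continuum [20].

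A planner's decision may depend on its own earlier decisions, on the edge loads of earlier days, and on public random signals drawn at the start of each day. Planners may also randomize privately. The lotteries and the public signal are our additions to the model of [9].

A *defection* is carried out by a set $S$ of one planner's cars, of positive mass. On any day, the members of $S$ may replace their lotteries by others. As in [9], the set is fixed at a history, before that day's routes are drawn, and it is judged by its average cost. Our upper bounds allow defectors to know the entire history. Our lower bounds use only defections that need no information.

Throughout, $\delta\in(0,1)$ is fixed and
$$\varepsilon=1-\delta .$$
Daily costs $x_1,x_2,\dots$ have *discounted cost* $\varepsilon\,\mathbb E\sum_{k\ge1}\delta^{k-1}x_k$. A planner's cost is the average cost of its cars.

### 2.3 Desiderata

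We impose the properties of [9] with one discount factor for all histories and deviations.

- **(D1) Individual rationality.** At no history can a set of cars lower its discounted cost by defecting.
- **(D2) Resilience to competition.** At no history can a planner lower its discounted cost by changing its strategy.
- **(D3) Optimality.** After every history, the expected social cost on day $k$ tends to $\mathrm{OPT}$.
- **(D4) No collective punishments.** At no history can a planner change that day's decision so that, on that day, some planner's expected cost falls and none rises.

### 2.4 Sustainable Costs

When the optimum is out of reach, we ask for the lowest cost compatible with (D1) and (D2). As in classical selfish routing, we consider the limit in which no single decision maker affects today's travel times.

A cost $v$ is *sustainable* if for every $\eta>0$ there is $\alpha_0>0$ with the following property. Whenever $\alpha\le\alpha_0$, some strategy profile has discounted social cost at most $v$ and satisfies (D1) and (D2) at the initial history, up to an additive error $\eta$. The cost is *perfectly sustainable* if (D1) and (D2) can be met up to $\eta$ at every history.

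These notions correspond to Nash and subgame perfect equilibrium, and neither includes (D4). In our constructions the profile does not depend on $\eta$. The error only accounts for the defectors' own effect on congestion.

## 3 Main Results

Define
$$\kappa=\frac1{1-\varepsilon\beta}=\frac{1}{\delta+(1-\delta)/\rho}.$$

**Theorem 1.** *Let $\mathcal C$ be semiconvex and let $\delta\in(0,1)$.*

*(i) In every single-commodity network with costs in $\mathcal C$, the cost $\kappa\cdot\mathrm{OPT}$ is sustainable.*

*(ii) If $\mathcal C$ is standard and $\kappa'<\kappa$, there is a two-link network with costs in $\mathcal C$ in which $\kappa'\cdot\mathrm{OPT}$ is not sustainable.*

Part (ii) covers all strategies, including those that vary the flow over time or treat cars unequally. The threats used for part (i) need not be credible. The next result shows that in the main cases credibility costs nothing.

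**Theorem 2.** *In the setting of Theorem 1(i), the cost $\kappa\cdot\mathrm{OPT}$ is perfectly sustainable in each of the following cases.*

*(a) $\mathcal C$ is the class of affine functions, so that $\kappa=4/(3+\delta)$.*

*(b) $\rho=\infty$, so that $\kappa=1/\delta$. This case does not need semiconvexity.*

*(c) The network is series-parallel.*

*(d) $\delta\ge\delta_0$, where $\delta_0<1$ depends only on $\rho$. For the class of polynomials of degree at most 4 with non-negative coefficients, $\delta\ge0.94$ suffices.*

For example, at $\delta=0.95$ the classical ratios $4/3$, $2.151$ and $\infty$ for affine, quartic and unrestricted costs become about $1.013$, $1.027$ and $1.053$. All three are tight, and all three are attained with credible threats.

The proof of Theorem 1 also extends the bicriteria bounds of [18, 6].

**Corollary 1.** *In the setting of Theorem 1(i), the minimum total cost of routing $1+\varepsilon\beta$ units of traffic is a sustainable cost for one unit. In particular, so is the minimum total cost of routing $2-\delta$ units.*

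Our last theorem concerns finitely many planners and has no error term.

**Theorem 3.** *Consider a single-commodity network with costs $c_e(x)=a_ex^d+b_e$, where $a_e,b_e\ge0$ and $d\ge1$ is common to all edges. Suppose that $W>0$ and*
$$\frac{\mathrm{OPT}}{W}\;\le\;\frac{1-\delta}{1+d}+\frac{\delta}{1+d\alpha}.\tag{1}$$
*Then some strategy profile satisfies (D1)–(D4).*

*Conversely, on two links with costs $1$ and $(x/u)^d$, where $0<u\le1$, and with equal planners, (1) is necessary for (D1), (D3) and (D4) to hold together.*

As $u$ varies, these two-link networks realize every possible ratio $W/\mathrm{OPT}>1$. For equal planners, (1) is therefore the best condition that can be stated in terms of $d$, $\alpha$, $\delta$ and this ratio.

**Corollary 2.** *For the networks of Theorem 3, if $\alpha<(W/\mathrm{OPT}-1)/d$, then (D1)–(D4) can be met for every $\delta$ close enough to $1$. On Pigou's network, with costs $1$ and $x$ and with $n\ge2$ equal planners, they can be met if and only if $\delta\ge\frac{n+1}{2(n-1)}$.*

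*Proof.* The first hypothesis says that (1) is strict at $\delta=1$. On Pigou's network, (1) reads $\frac34\le\frac{1-\delta}2+\frac{\delta n}{n+1}$. ∎

## 4 Proof of Theorem 1

### 4.1 From Two Flows to a Strategy Profile

All our strategies use a normal flow $f$ and a punishment flow $g$.

**Proposition 1.** *Suppose that flows $f,g$ and a number $v$ satisfy*
$$C(f)\le\varepsilon L(f)+\delta v,\qquad v\le L(g).\tag{2}$$
*Then $C(f)$ is sustainable. It is perfectly sustainable if, in addition,*
$$\varepsilon C(g)+\delta C(f)\le v.\tag{3}$$

*Proof.* There are two public states. In the normal state, where play starts, every car receives the lottery $f$. In the punishment state, every car receives $g$. If a day's edge loads differ from the prescribed ones, the next state is punishment. Otherwise the normal state persists, and the punishment state returns to normal with probability $q$, as decided by the public signal.

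For the first claim, take $q=0$. For the second, choose $q\in[0,1]$ with
$$v=\varepsilon C(g)+\delta\big(qC(f)+(1-q)v\big).\tag{4}$$
This is possible because the right side is at least $v$ at $q=0$ and at most $v$ at $q=1$.

Let $U$ equal $C(f)$ in the normal state and $v$ in the punishment state. Under obedience, every car has discounted cost $U$ in the normal state. When (4) holds, the same is true in the punishment state.

Suppose that the prescribed flow is $x\in\{f,g\}$, and that a set of mass $m\in(0,\alpha]$ uses the average lottery $y$. This also covers a deviating planner, by taking its whole fleet. The set's average cost that day is $y\cdot c(x+m(y-x))$. By uniform continuity, there is $\eta(\alpha)\ge0$, tending to $0$ with $\alpha$, such that for all such $x,y,m$,
$$y\cdot c\big(x+m(y-x)\big)\ge L(x)-\eta(\alpha).\tag{5}$$
We claim that
$$\varepsilon\cdot(\text{today's cost})+\delta\,\mathbb E\,U(\text{next state})\ \ge\ U(\text{current state})-\varepsilon\eta(\alpha).$$
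If $y$ and $x$ have the same edge loads, the cost and the transition are those of obedience, and the claim holds with no error. Otherwise the next state is punishment, so the left side is at least $\varepsilon L(x)+\delta v-\varepsilon\eta(\alpha)$. The claim then follows from (2) in both states.

Multiply the inequality for day $k$ by $\delta^{k-1}$, take expectations and sum. Every deviation has discounted cost at least $U-\eta(\alpha)$. ∎

One special case will be used repeatedly. Suppose that
$$C(f)\le\varepsilon L(f)+\delta W.\tag{6}$$
Since $L(f)\le C(f)$, we get $C(f)\le W$. Hence (2) and (3) hold with $g=w$ and $v=W$, and $C(f)$ is perfectly sustainable.

In particular, $W$ is perfectly sustainable. If $\beta=0$ or $\mathrm{OPT}=0$, then $W=\mathrm{OPT}$, and the upper bounds of Theorems 1 and 2 and Corollary 1 are immediate. In proving them, we assume that $\beta>0$ and $\mathrm{OPT}>0$.

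### 4.2 Constructing the Flows

The normal flow will be a mixture of the optimum and the punishment flow. The next inequality controls its cost. Its purpose is to charge the factor $\beta$ only to a part of weight $s$ of the punishment flow.

**Proposition 2.** *Let $y,z$ be flows, let $s,t\in[0,1]$, and set*
$$g=sy+(1-s)z,\qquad f=to+(1-t)g.\tag{7}$$
*Then*
$$t\big(C(f)-\mathrm{OPT}\big)\le(1-t)\Big[C(g)-C(f)-s\,y\cdot\big(c(g)-c(f)\big)\Big]+t\beta s\;y\cdot c(f).$$

*Proof.* For each edge, define
$$J_e=t\,o_ec_e(o_e)+(1-t)\,g_ec_e(g_e)-f_ec_e(f_e),$$
$$H_e=(1-t)\big(c_e(g_e)-c_e(f_e)\big)-t\beta\,c_e(f_e).$$
The proposition is a rearrangement of $\sum_e sy_eH_e\le\sum_eJ_e$. We prove this edge by edge.

Semiconvexity gives $J_e\ge0$, which settles the edges with $H_e\le0$. If $H_e>0$, then $c_e(g_e)>c_e(f_e)$, so $o_e\le f_e<g_e$. By the definition of $\beta$,
$$o_e\big(c_e(f_e)-c_e(o_e)\big)\le\beta f_ec_e(f_e)\le\beta g_ec_e(f_e).$$
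Using $f_e=to_e+(1-t)g_e$, we obtain
$$J_e=(1-t)\,g_e\big(c_e(g_e)-c_e(f_e)\big)-t\,o_e\big(c_e(f_e)-c_e(o_e)\big)\ \ge\ g_eH_e\ \ge\ sy_eH_e.\qquad∎$$

We now choose $y$ to be a best response to $f$, and $z$ to be a best response to $g$. The weight $t$ is adjusted so that $f$ meets the target cost.

Let $I$ be either $\{\varepsilon\}$ or $[0,\varepsilon]$. The second choice is needed only in Section 5. Given flows $y,z$ and numbers $s\in I$ and $t\in[0,1]$, define $g$ and $f$ by (7). Map $(y,z,s,t)$ to the set of all $(y',z',s',t')$ such that:

- $y'$ minimizes $y'\cdot c(f)$ over flows;
- $z'$ minimizes $z'\cdot c(g)$ over flows;
- $s'$ maximizes $s'\,\big(R(f)-R(g)\big)$ over $I$;
- $t'$ maximizes $t'\,\big(C(f)-\kappa\,\mathrm{OPT}\big)$ over $[0,1]$.

The domain is compact and convex. Each objective is jointly continuous and is linear in the primed variable. So the correspondence has a closed graph and non-empty convex values, and Kakutani's theorem gives a fixed point $(y,z,s,t)$.

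We have $t<1$. Indeed, $t=1$ would give $C(f)=\mathrm{OPT}<\kappa\,\mathrm{OPT}$, which forces $t=0$. It follows that
$$C(f)\le\kappa\,\mathrm{OPT},$$
with equality if $t>0$.

If $t=0$, then $f=g$ is a mixture of two best responses to itself. It is therefore a Wardrop flow, and its cost is perfectly sustainable.

Suppose that $0<t<1$, and write
$$\tau=\frac t{1-t},\qquad \ell=L(f),\qquad \Delta=R(f),\qquad D=L(g)-L(f).$$
At the fixed point,
$$y\cdot c(f)=\ell,\qquad C(g)=s\,y\cdot c(g)+(1-s)L(g),\qquad C(f)-\mathrm{OPT}=\varepsilon\beta(\ell+\Delta).$$
The square bracket in Proposition 2 thus equals $(1-s)L(g)+s\ell-C(f)=(1-s)D-\Delta$. The proposition becomes
$$\tau\beta\big[(\varepsilon-s)\ell+\varepsilon\Delta\big]\ \le\ (1-s)D-\Delta.\tag{8}$$
On the other hand, condition (2) with $v=L(g)$ is equivalent to
$$\Delta\le\delta D.\tag{9}$$
Take $I=\{\varepsilon\}$. Then the left side of (8) is non-negative and its right side is $\delta D-\Delta$, so (9) holds. Proposition 1 now proves Theorem 1(i).

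*Proof of Corollary 1.* Let $r=1+\varepsilon\beta$. Redefine $o$ as a unit flow such that $ro$ optimally routes $r$ units, and put $O=\sum_eo_ec_e(ro_e)$. The optimal cost for $r$ units is $rO$, and $O\ge C(o)>0$.

In the proof of Proposition 2, replace $c_e(o_e)$ by $c_e(ro_e)$. This can only increase $J_e$. Moreover,
$$o_e\big(c_e(f_e)-c_e(ro_e)\big)\le(\beta/r)\,f_ec_e(f_e).$$
This follows from the definition of $\beta$ if $ro_e\le f_e$, and otherwise the left side is non-positive. So Proposition 2 and the fixed-point argument hold with $O$ in place of $\mathrm{OPT}$ and $\beta/r$ in place of $\beta$. They give a sustainable cost of at most $O/(1-\varepsilon\beta/r)=rO$. ∎

### 4.3 The Lower Bound

Choose $c\in\mathcal C$ and $x_0\le r$ whose ratio $\beta'$ in the definition of $\beta$ is close to $\beta$. Choose $u<\varepsilon$ close to $\varepsilon$. We can arrange that $\kappa'(1-u\beta')<1$.

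Give the top link the constant cost $c(r)$ and the bottom link the cost $c(rx/u)$, in units where $c(r)=1$. Sending $ux_0/r$ to the bottom shows that $\mathrm{OPT}\le1-u\beta'$. It remains to prove that no cost below $1$ is sustainable.

Let $\pi(x)=1-c(rx/u)$ be the saving from taking the bottom link at load $x$. It is non-increasing and vanishes at $u$. Hence
$$x\pi(x)\le u\pi(x)\quad\text{for all }x.\tag{10}$$
Fix any shares and any profile that satisfies (D1) up to $\eta$ at the initial history. Let $x_k$ be the possibly random bottom load on day $k$ under obedience, and put
$$V_T=\varepsilon\sum_{k\ge T}\delta^{k-T}\,\mathbb E[x_k\pi(x_k)]\le1 .$$
The discounted social cost is $1-V_1$.

Partition each fleet into sets of mass at most $m$. Each set can obey before day $T$, take the bottom link on day $T$, and take the top link afterwards. It then saves at least $\pi(x_T+m)$ on day $T$ and exactly $0$ on later days. Average the resulting constraints over all the sets, weighted by mass, and let $m\to0$. This gives
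$$\varepsilon\,\mathbb E\,\pi(x_T)\le V_T+\eta\,\delta^{1-T}.$$
Together with (10), it yields
$$V_T=\varepsilon\,\mathbb E[x_T\pi(x_T)]+\delta V_{T+1}\le uV_T+u\eta\,\delta^{1-T}+\delta V_{T+1}.$$
Iterating over $T=1,\dots,K$, we get
$$V_1\le\Big(\frac{\delta}{1-u}\Big)^K+\eta\sum_{T=1}^K\frac{u}{(1-u)^T}.$$
Since $u<\varepsilon$, we have $\delta/(1-u)<1$. The right side can be made arbitrarily small by choosing first $K$ large and then $\eta$ small. So every sustainable cost is at least $1$, which proves Theorem 1(ii). ∎

## 5 Proof of Theorem 2

In cases (a)–(c) we find a flow of cost at most $\kappa\,\mathrm{OPT}$ that satisfies (6). The only threat needed is then a return to selfish routing.

### 5.1 Affine and Unrestricted Costs

For (b), let $f$ minimize the continuous function $C-\varepsilon L$. Comparing $f$ with $w$ gives (6). Comparing it with $o$ gives
$$\delta\,C(f)\le C(f)-\varepsilon L(f)\le C(o)-\varepsilon L(o)\le\mathrm{OPT}.$$

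For (a), write $c_e(x)=a_ex+b_e$. Let $\langle x,x'\rangle=\sum_ea_ex_ex'_e$, with associated seminorm $\|\cdot\|$. The function
$$F(f,y)=C(f)-\varepsilon\,y\cdot c(f)$$
is convex in $f$ and linear in $y$. It has a saddle point $(f,y)$, with $f$ minimizing and $y$ maximizing. Then $y\cdot c(f)=L(f)$ and $F(f,y)\le F(w,y)\le\delta W$, which is (6).

The quadratic part of $F(\cdot,y)$ is $\|\cdot\|^2$, so the minimality of $f$ gives $F(o,y)\ge F(f,y)+\|f-o\|^2$. Therefore
$$C(f)-\mathrm{OPT}\le\varepsilon\langle y,f-o\rangle-\|f-o\|^2\le\tfrac14\varepsilon^2\|y\|^2.\tag{11}$$
Put $h=f-\varepsilon y$. The derivative of $F(\cdot,y)$ at $f$ in the direction $y-f$ is non-negative:
$$(y-f)\cdot c(f)+\langle h,y-f\rangle\ge0.$$
The first term is $-R(f)\le0$, and $y-f=\delta y-h$. Hence $\delta\langle h,y\rangle\ge\|h\|^2\ge0$, and so
$$\varepsilon\|y\|^2\le\langle f,y\rangle\le y\cdot c(f)\le C(f).$$
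Substituting in (11) gives $(1-\varepsilon/4)\,C(f)\le\mathrm{OPT}$, as required.

### 5.2 Series-Parallel Networks

Section 4.2 gives flows $f,g$ with $C(f)\le\kappa\,\mathrm{OPT}$ and $C(f)\le\varepsilon L(f)+\delta L(g)$. To obtain (6), it suffices to show that $L(g)\le W$.

We use a known property of series-parallel networks (see [14, 21]). If $w$ carries positive traffic, and at least as much as $g$, then some source–sink path $P$ has $w_e>0$ and $w_e\ge g_e$ on all its edges. This follows by induction. In a series composition, concatenate the two paths. In a parallel composition, one of the two components satisfies the hypothesis.

Every edge of $P$ lies on a shortest path under $w$, so its cost equals the difference between the distances of its endpoints from the source. Summing along $P$ shows that $P$ costs $W$ under $w$. By monotonicity it costs at most $W$ under $g$. This proves (c).

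### 5.3 Patient Agents

By (b), we may assume that $\beta<1$. Take the fixed point of Section 4.2 with $I=[0,\varepsilon]$. The case $t=0$ was settled there, so let $0<t<1$. We have
$$R(g)=s\big(y\cdot c(g)-L(g)\big).\tag{12}$$
If $R(g)>\Delta$, the fixed point has $s=0$, and (12) gives the contradiction $R(g)=0$. If $R(g)<\Delta$, it has $s=\varepsilon$. Thus $R(g)\le\Delta$, with equality whenever $s<\varepsilon$. In particular,
$$\varepsilon C(g)+\delta C(f)=L(g)+\varepsilon R(g)+\delta(\Delta-D)\le L(g)+\Delta-\delta D.$$
So (9) implies both (2) and (3), with $v=L(g)$.

Suppose for a contradiction that $\Delta>\delta D$. Then (8) forces $s<\varepsilon$, and it gives
$$\tau\beta(\varepsilon-s)(\ell+\Delta)\le(1-s)D-\Delta<(\varepsilon-s)D.$$
Hence $D>0$, $\Delta>0$, and
$$0\le\tau\beta\ell<(1-\tau\beta\delta)\,D.\tag{13}$$
Since $R(g)=\Delta>0$, equation (12) shows that $s>0$ and
$$y\cdot c(g)-\ell=D+\frac\Delta s>D+\frac{\delta D}{\varepsilon}=\frac D\varepsilon.\tag{14}$$
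Let $M$ be any number such that $c((1+\tau)x)\le(1+M\tau)\,c(x)$ for all $c\in\mathcal C$ and $x\ge0$. By (7), $g_e\le(1+\tau)f_e$, so $y\cdot c(g)\le(1+M\tau)\ell$. Now (14) gives $D<\varepsilon M\tau\ell$. In particular $\ell>0$, and (13) yields
$$\beta<\varepsilon M\,(1-\tau\beta\delta).\tag{15}$$
It remains to choose $M$ so that (15) fails.

Put $\gamma=(1+\beta)/2$. The definition of $\beta$, applied at $x=\gamma r$, gives
$$c(\gamma r)\ge\frac{1-\beta}{1+\beta}\,c(r).$$
Iterating this, we find $K\ge1$, depending only on $\beta$, such that $c((1+2/\beta)x)\le Kc(x)$ for all $c\in\mathcal C$ and $x\ge0$. Set
$$\delta_0=1-\frac{\beta}{2K}\ge\frac12.$$
If $\delta\ge\delta_0$, then (13) gives $\tau<2/\beta$. For $x>0$, semiconvexity on the interval from $x$ to $(1+2/\beta)x$ gives
$$(1+\tau)\,c((1+\tau)x)-c(x)\le\frac{\tau\beta}2\Big(1+\frac2\beta\Big)Kc(x)\le2K\tau\,c(x).$$
So we may take $M=2K$. Then (15) gives $\beta<2K\varepsilon\le\beta$, a contradiction.

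For polynomials of degree at most 4, take $M=4+6\tau+4\tau^2+\tau^3$. Here $\beta>0.534$, so $\delta\ge0.94$ gives $\beta\delta>1/2$. Using $\tau^2-\tau^3\le1-\tau$,
$$M\Big(1-\frac\tau2\Big)=4+4\tau+\tau^2-\tau^3-\frac{\tau^4}2\le5+3\tau-\frac{\tau^4}2<8.$$
Then (15) gives $\beta<8\varepsilon\le0.48$, again a contradiction. This proves (d). ∎

## 6 Proof of Theorem 3

### 6.1 Sufficiency

Defectors now have a non-negligible effect on congestion, and we need flows that they cannot exploit. For $\theta\in(0,1]$, let $p^\theta$ be a Wardrop flow for the modified costs
$$\hat c_e(x)=c_e(x)+\theta xc_e'(x)=(1+d\theta)a_ex^d+b_e.$$
At $\theta=1$ these are the marginal social costs, so we may take $p^1=o$.

**Proposition 3.** *Let $p=p^\theta$ and $\hat W=p\cdot\hat c(p)$.*

*(i) $\hat W\ge W$ and $L(p)\ge\hat W/(1+d\theta)$.*

*(ii) $C(p)-\mathrm{OPT}\le\dfrac{\hat W}{1+d\theta}-\dfrac{\hat W}{1+d}$.*

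*(iii) Suppose that all cars receive the lottery $p$. Then any defecting set of mass at most $\theta$ has average cost at least $L(p)$ that day. If $\alpha\le\theta$, the day's decisions satisfy (D4).*

*Proof.* (i) The first inequality is the monotonicity of equilibrium cost in the demand [10], and we include the short argument. Let $r=(1+d\theta)^{1/d}>1$, so that $\hat c(p)=c(rp)$. The two equilibrium conditions give $w\cdot\hat c(p)\ge\hat W$ and $p\cdot c(w)\ge W$. Since costs are non-decreasing,
$$0\le(rp-w)\cdot\big(c(rp)-c(w)\big)\le(r-1)(\hat W-W).$$
The second inequality follows from $\hat c_e\le(1+d\theta)c_e$.

(ii) Let $Q=\sum_ea_ep_e^{d+1}$ and $\mu=(1+d\theta)/(1+d)\le1$. Then $\hat W=C(p)+d\theta Q$ and $Q\le\hat W/(1+d\theta)$. The weighted AM–GM inequality $(1+d)p_e^do_e\le o_e^{d+1}+dp_e^{d+1}$ gives
$$\hat W\le o\cdot\hat c(p)\le\mathrm{OPT}+\mu dQ.$$
Hence $C(p)-\mathrm{OPT}\le d(\mu-\theta)Q=(1-\mu)Q$, which implies (ii).

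(iii) Let a set of mass $m\in(0,\theta]$ use the average lottery $y$, and put $p'=p+m(y-p)$. Define
$$A=y\cdot c(p')-C(p),\qquad B=p\cdot\big(c(p')-c(p)\big),\qquad N=(y-p)\cdot\big(c(p')-c(p)\big).$$
Here $A$ is the change in the set's average cost, and $B$ is the change for every other car. By monotonicity $N\ge0$, and $N=0$ only if $c(p')=c(p)$.

Convexity of the costs and the inequality $(y-p)\cdot\hat c(p)\ge0$ give
$$B\ge m\sum_ep_ec_e'(p_e)(y_e-p_e)\ge-\frac m\theta\,(y-p)\cdot c(p).$$
Since $A=(y-p)\cdot c(p)+B+N$, we obtain
$$A+\Big(\frac\theta m-1\Big)B\ \ge\ N\ \ge\ 0.\tag{16}$$
If $B\le0$, then $A\ge0$, and the set pays at least $C(p)\ge L(p)$. If $B>0$, it pays $y\cdot c(p)+B+N\ge L(p)$.

Finally, let the set be a planner's fleet, and consider a possibly randomized change that raises no planner's expected cost. Taking expectations in (16) gives $N=0$ almost surely. Then $B=0$ and $A\ge0$ almost surely, so no planner's expected cost falls. ∎

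Assume (1). Let $p=p^\alpha$, with modified cost $\hat W$. We apply Proposition 1 with
$$f=o,\qquad g=p,\qquad v=\max\Big\{\frac W{1+d\alpha},\ \ \varepsilon C(p)+\delta\,\mathrm{OPT}\Big\}.$$
Condition (3) holds by the definition of $v$. Proposition 3(i) at $\theta=1$ gives $L(o)\ge W/(1+d)$, so (1) implies $\mathrm{OPT}\le\varepsilon L(o)+\delta v$.

To complete (2), we check that $v\le L(p)$. By (1), the inequality $W\le\hat W$ and Proposition 3(ii),
$$\begin{aligned}\varepsilon C(p)+\delta\,\mathrm{OPT}&=\mathrm{OPT}+\varepsilon\big(C(p)-\mathrm{OPT}\big)\\&\le\frac{\varepsilon\hat W}{1+d}+\frac{\delta\hat W}{1+d\alpha}+\frac{\varepsilon\hat W}{1+d\alpha}-\frac{\varepsilon\hat W}{1+d}=\frac{\hat W}{1+d\alpha}.\end{aligned}$$
So both terms in the definition of $v$ are at most $\hat W/(1+d\alpha)\le L(p)$.

By Proposition 3(iii) at $\theta=1$ and $\theta=\alpha$, inequality (5) holds with $\eta(\alpha)=0$. The profile therefore satisfies (D1) and (D2) exactly. The same proposition gives (D4) in both states.

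For (D3), it suffices to show that $q>0$. If $q=0$, then (4) gives $v=C(p)$. Since $v\le L(p)$, the flow $p$ is a Wardrop flow and $v=W$. But (1) gives $\mathrm{OPT}<W$, so both terms in the definition of $v$ are less than $W$. This is a contradiction.

### 6.2 Necessity

Let the top link cost $1$, let the bottom link cost $c(x)=(x/u)^d$, and let there be $n$ equal planners. Here $W=1$ and $\alpha=1/n$. The optimal bottom load is unique, and at that load the bottom link costs $1/(1+d)$. Suppose that a profile satisfies (D1), (D3) and (D4).

We first bound the available punishments, extending Proposition 2 of [9]. Fix a history. Let $x_i$ be the possibly random mass that planner $i$ sends to the bottom, and let $x=\sum_ix_i$. If planner $i$ moves a small fraction of $x_i$ to the top, no other planner's cost rises. By (D4), its own expected cost cannot fall. Differentiating with respect to this fraction gives
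$$\mathbb E\big[x_ic(x)+x_i^2c'(x)\big]\le\mathbb E\,x_i.$$
Sum over $i$, and use $\sum_ix_i^2\ge\alpha x^2$ and $xc'(x)=d\,c(x)$. We get
$$(1+d\alpha)\,\mathbb E[xc(x)]\le\mathbb E\,x.$$
Since $c$ is increasing, $\mathbb E[xc(x)]\ge\mathbb E\,x\cdot\mathbb E\,c(x)$. Hence, at every history,
$$\mathbb E\,c(x)\le\frac1{1+d\alpha}.\tag{17}$$
This also holds when $\mathbb E\,x=0$, because $c(0)=0$.

Now partition each fleet into sets of mass at most $m$. Each set can obey before day $T$ and take the bottom link from then on. This raises each day's bottom load by at most $m$ above the recommended one. Under obedience, the population's average cost is at least $\mathrm{OPT}$ on every day. Average (D1) over the sets, apply (17) to the days after $T$, and let $m\to0$. We obtain
$$\mathrm{OPT}\le\varepsilon\,\mathbb E\,c(X_T)+\frac\delta{1+d\alpha},$$
where $X_T$ is the bottom load on day $T$ under obedience.

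By (D3) and the uniqueness of the optimal load, $X_T$ converges to that load in probability. So $\mathbb E\,c(X_T)\to1/(1+d)$, and (1) follows. ∎

## 7 Discussion

In single-commodity networks with small planners and standard costs, the worst-case loss from selfish routing is a fraction $\beta$ of total travel time. Repeated play reduces this to exactly $(1-\delta)\beta$. Theorem 3 separates the roles of patience and competition. In (1), the first term bounds from below what a defector pays on the day it leaves the optimum. The second bounds what it can be made to pay afterwards, and only this term depends on market shares.

The results have three limitations, each of which suggests a question.

1. **Credible threats.** Outside the cases of Theorem 2, we prove only that $\min\{\rho,1/\delta\}\cdot\mathrm{OPT}$ is perfectly sustainable. This is within a factor of 2 of the lower bound. The exact value is open for nonlinear costs, general topologies and $\delta<\delta_0$.

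2. **Collective punishments.** Theorems 1 and 2 do not impose (D4). It is open how much efficiency (D4) costs when the optimum cannot be sustained.

3. **Timing and monitoring.** The upper bounds assume that coalitions form before the day's routes are drawn and that loads are observed exactly. The cars that drew slow routes have more to gain if they can organize after the draw. Noise that hides small defections can also undermine cooperation [8]. The tight bounds in these two variants remain to be found.
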